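\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal transport maps can be unstable at every bounded density and under smooth perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Letrouit found a source measure whose optimal transport maps satisfy no H\"older estimate with respect to the target. His targets are pairs of moving Dirac masses, and the loss is logarithmic.

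We show that instability can be much stronger and much more widespread. Given any modulus of continuity, we construct a source density, bounded below on the unit ball, for which this modulus fails at every compactly supported target with bounded density, and at every small scale. For the same source it fails between any two points of a curve of targets whose densities are continuous, positive, and depend on the parameter in a Lipschitz way for every $C^n$ norm. As a result, the estimation of transport maps can be arbitrarily slow in a one-parameter model. We also prove that a generic source is unstable at every compactly supported target of finite entropy, and that a single blow-up point can destroy H\"older stability.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Main results.}
Let $\rho$ be an absolutely continuous probability measure on $\R^d$ with compact support, which we identify with its density. For a compactly supported probability measure $\mu$, let $T_\mu$ be the optimal transport map from $\rho$ to $\mu$ for the quadratic cost. By \cite{brenier}, it is the only gradient of a convex function that pushes $\rho$ to $\mu$, and it depends continuously on $\mu$ in $L^2(\rho)$. For many sources this continuity is quantified by an inequality
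\begin{equation}\label{e:holder}
\forall \mu,\nu\in\PP(\Y),\qquad \|T_\mu-T_\nu\|_{L^2(\rho)}\leq CW_p(\mu,\nu)^\alpha,
\end{equation}
where $\PP(\Y)$ is the set of probability measures on a closed ball $\Y$ and $W_p$ is the Wasserstein distance.

Let $B$ be the open unit ball of $\R^d$, $d\geq2$. Letrouit \cite[Theorem 1.1]{letrouit} proved that there is a density $\rho$, bounded below on $B$, for which \eqref{e:holder} is false for all $C$, $\alpha$ and $p$. This density behaves like $r^{-d}|\log r|^{-2}$ at distance $r$ from two points. The targets consist of two atoms, and rotating them by an angle $\eps$ changes the map by about $|\log\eps|^{-1/2}$.

From this example one could still hope that instability occurs only at special, singular targets. One could also hope that it disappears when the targets are compared in a stronger sense, since the two targets of \cite{letrouit} are mutually singular. Our main result rules out both possibilities.

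We call \emph{modulus} a concave increasing bijection $\omega:[0,1]\to[0,1]$. Any function tending to $0$ at $0$ is bounded near $0$ by a modulus.

\begin{theorem}\label{t:main}
Let $d\geq 2$ and let $\omega$ be a modulus. There is a probability density $\rho$ on $B$, bounded below and smooth outside a hyperplane, with the following properties.
\begin{enumerate}[\rm(a)]
\item Let $\Y$ be any closed ball and let $\mu\in\PP(\Y)$ have a bounded density. For every small enough $\eps>0$ there is $\nu\in\PP(\Y)$ such that
$$
W_\infty(\mu,\nu)\leq\eps\qquad\text{and}\qquad \|T_\mu-T_\nu\|_{L^2(\rho)}\geq\omega(\eps).
$$
\item There are $t_0>0$ and probability measures $\mu_t=f_t\dd y$ on $\overline B$, $t\in[0,t_0]$, with $f_t$ continuous and $\frac12\leq |B|f_t\leq2$, such that for all $s,t\in[0,t_0]$ and all integers $n\geq0$,
\begin{equation}\label{e:close}
W_\infty(\mu_s,\mu_t)+\|f_t-f_s\|_{C^n}+\|f_t/f_s-1\|_{C^n}\leq C_n|t-s|,
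\end{equation}
whereas
\begin{equation}\label{e:far}
\|T_{\mu_t}-T_{\mu_s}\|_{L^2(\rho)}\geq\omega(|t-s|).
\end{equation}
\item The densities $f_t$ have modulus of continuity $C\omega^{1/3}$, and for all $\tau\geq1$,
\begin{equation}\label{e:tail}
\rho(\{\rho>\tau\})\leq C\,\omega\bigl(\tau^{-1/(2d+2)}\bigr)^{1/3}.
\end{equation}
\end{enumerate}
\end{theorem}

Since $W_p\leq W_\infty$, part (a) for $\omega(r)=2/(2+|\log r|)$ and a single $\mu$ already contains \cite[Theorem 1.1]{letrouit}. No source can satisfy (a) at all absolutely continuous targets when $\omega(\eps)/\eps\to\infty$, because $\|T_\rho-T_\nu\|_{L^2(\rho)}=W_2(\rho,\nu)$.

Part (b) shows that \eqref{e:holder} cannot be rescued by replacing $W_p$ with total variation, relative entropy or a $C^n$ norm, even among densities bounded above and below. If $\omega$ decays more slowly than every power, the embedding $\mu\mapsto T_\mu$ sends the Lipschitz curve $(\mu_t)$ to a curve of infinite Hausdorff dimension.

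Part (c) says that very little unboundedness is needed. For instance, if $\omega(r)=\exp(-|\log r|^{1/2})$ near $0$, then $\rho|\log\rho|^n$ is integrable for every $n$, while the source of \cite{letrouit} has infinite entropy. In the other direction, a density in $L^q(B)$ with $q>1$ always satisfies \eqref{e:holder}, see \cite{wang}. More precisely, for moduli decaying more slowly than every power, \eqref{e:tail} is optimal up to the values of its two exponents (Remark \ref{r:optimal}).

Remark 2.3 of \cite{letrouit} asks how to estimate transport maps from an unstable source. For our source this is essentially impossible, even if the target is known up to one real parameter.

\begin{corollary}\label{c:stat}
Let $\rho$ and $(\mu_t)$ be as in Theorem \ref{t:main}. There is $c>0$ such that for every nontrivial interval $I\subset[0,t_0]$, every large $n$, and every estimator $\widehat T_n$ based on $n$ independent samples of the target,
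$$
\sup_{t\in I}\ \mathbb E_{\mu_t}\|\widehat T_n-T_{\mu_t}\|_{L^2(\rho)}\geq c\,\omega(n^{-1/2}).
$$
\end{corollary}

Instability as in (a), along a sequence of scales, is the typical behavior in the sense of Baire.

\begin{theorem}\label{t:generic}
Let $d\geq2$ and let $\omega$ be a modulus. In the space of probability densities on $B$ with the $L^1$ distance, there is a dense $G_\delta$ set of sources $\rho$ with the following property. For every closed ball $\Y$ and every $\mu=f\dd y\in\PP(\Y)$ with $\int f\log f<\infty$,
$$
\limsup_{\nu\in\PP(\Y),\ W_\infty(\mu,\nu)\to0}\ \frac{\|T_\mu-T_\nu\|_{L^2(\rho)}}{\omega(W_\infty(\mu,\nu))}=+\infty.
$$
\end{theorem}

Finally we return to isolated singularities. The example of \cite{letrouit} exchanges mass between two blow-up points. By a different mechanism, one point with the same profile is enough. Let
$$
K=\{x\in\R^d\mid x_1/200<x_2<x_1/100,\ \ |x_i|<x_1\text{ for }i\geq3\},
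$$
and let $K'$ be the image of this cone under the exchange of $x_1$ and $x_2$.

\begin{theorem}\label{t:onepoint}
Let $d\geq2$ and let $\rho$ be the probability density on $B$ proportional to
$$
1+|x|^{-d}\bigl(\log(2/|x|)\bigr)^{-2}\,\mathbf 1_{K\cup K'}(x).
$$
There is $c>0$ such that for every small $\eps>0$ one can find $\mu,\nu\in\PP(\overline B)$ with $W_1(\mu,\nu)\leq\eps$ and $\|T_\mu-T_\nu\|_{L^2(\rho)}\geq c/|\log\eps|$. In particular, \eqref{e:holder} is false for all $C,\alpha>0$ and $1\leq p<\infty$.
\end{theorem}

\subsection{Previous works.}
Inequalities \eqref{e:holder} were proved in \cite{delmer,gluing}, among other works, under geometric assumptions on the source. It has since become clear that an upper bound on $\rho$ suffices. M\'erigot \cite{merigot} obtained the exponent $1/4$ in $W_1$ for all bounded, compactly supported densities, which is sharp by \cite[Theorem 1.2]{letrouit}. Ford \cite{ford} obtained the sharp exponent $\theta/(2+2\theta)$ when $\rho(B(x,r))\leq Cr^{d-1+\theta}$. S.~Wang and X.~Wang \cite{wang} obtained the exponent $(q-1)/(4q-2)$ for $L^q$ densities; see also \cite{ruan}. For the uniform measure on a convex body, the optimal exponent in $W_2$ is $1/3$ \cite{openai}. The lower bounds in these recent papers identify the best H\"older exponent in classes of stable sources, using specially chosen targets. We are not aware of an earlier example with property (a) or (b).

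Concerning stronger distances, an inequality of Kolesnikov (see \cite[Lemma 2.2]{gmw}) bounds $\|T_\mu-T_\nu\|^2_{L^2(\rho)}$ by a multiple of the relative entropy of $\nu$, for any source, when $\mu$ is uniformly log-concave. So a curve as in (b) cannot pass through an arbitrary target. We do not claim that our densities $f_t$ are H\"older continuous. In statistics, Balakrishnan \cite[Section 3.3.2]{bala} obtained a constant lower bound for the risk with a source that changes with the sample size. In Corollary \ref{c:stat} the source and the model are fixed.

Our proofs use three known ideas. Breaking a near tie by a small motion of atoms is the mechanism of \cite{letrouit}. Strong anisotropy makes Brenier maps almost triangular, as shown by Carlier, Galichon and Santambrogio \cite{cgs}. Lastly, translating the source relates the stability of a transport map to its regularity. Kolesnikov \cite{kolesnikov} used this relation to prove Sobolev estimates, and we use it in the opposite direction.

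\section{Proof of Theorem \ref{t:main}}

\subsection{Idea of the construction.}
Write $y=(y',y_d)\in\R^{d-1}\times\R$, and call the last direction vertical. We obtain $\rho$ from the uniform measure by squeezing a sequence of horizontal plates into extremely thin layers.

For (a), we discretize the target on a grid. Because its density is bounded, a layer must be sent to long vertical columns of atoms, and within a column the atoms are assigned according to $x_d$. After a tiny shear of the grid they are assigned according to $x'$ instead.

For (b), we use the anisotropy differently. On a thin layer, the vertical component of a Brenier map can oscillate very fast in $x_1$ while the image density stays almost constant. We slide this pattern horizontally along the layers, on which $\rho$ is constant. The map changes a lot, and the rough part of the target does not change at all.

\subsection{The construction.}
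Concavity gives $\omega(r)\geq r$, and $\omega(cr)\geq c\,\omega(r)$ for $c\leq 1$. For $k\geq0$ set
\begin{equation}\label{e:param}
m_k=2^{-k},\qquad \lambda_k=\omega^{-1}(m_k^3)\leq m_k^3,\qquad \eta_k=\lambda_k^{2d+2}.
\end{equation}
The layers are indexed by $k\geq k_0$, with $k_0$ large. Unless stated otherwise, constants $c,C>0$ depend only on $d$ and on fixed cutoff functions. In particular they do not depend on $k$ or $k_0$. We write $u_E$ for the uniform probability measure on $E$, and we set
$$
H=\{y_d=0\},\qquad D=\{y'\in\R^{d-1}\mid |y'|<1/8\},\qquad I_0=(5/4,7/4).
$$

Fix $\kappa\in C_c^\infty((1,2);[0,1])$ equal to $1$ on $I_0$. Define $h\in C^{1,1}(\R)$ by $h=0$ on $(-\infty,0]$ and
$$
h''(r)=\sum_{k\geq k_0}(1-\eta_k)\,\kappa(r/m_k).
$$
The terms have disjoint supports, so $0\leq h''<1$, and $0\leq h,h'\leq 2m_{k_0}$ on $[-1,1]$. Let $\zeta(y)=\zeta_1(y')\zeta_2(y_d)$, where each $\zeta_i$ is smooth with values in $[0,1]$, equals $1$ on the centered ball of radius $1/8$, and vanishes outside the centered ball of radius $1/4$. The source is
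$$
\rho=(\nabla\psi)_\#u_B,\qquad\text{where}\quad \psi(y)=\tfrac12|y|^2-\zeta(y)h(y_d).
$$

Let us check that $\psi$ is convex. Outside $H$, with $N(v)=|v'|^2+(1-\zeta h'')v_d^2$,
$$
D^2\psi(v,v)=N(v)-2h'v_d\,\nabla\zeta\cdot v-h\,D^2\zeta(v,v).
$$
The last two terms are bounded by $Cm_{k_0}N(v)$ in absolute value. This is clear where $h''=0$. Where $h''>0$ we have $\zeta=\zeta_1(y')$ locally, and the bound follows from
$$
|\nabla\zeta_1|^2\leq C(1-\zeta_1)\leq C(1-\zeta h'').
$$
The first inequality holds because $1-\zeta_1$ is nonnegative with bounded Hessian. For $k_0$ large we obtain
\begin{equation}\label{e:hess}
\tfrac12N(v)\leq D^2\psi(v,v)\leq2N(v)\qquad\text{outside }H.
\end{equation}

We will use the following observation twice. Let $\Phi\in C^1(\R^d)$ be smooth with positive definite Hessian outside $H$, strictly convex on $H$, and equal to $\frac12|y|^2$ outside a compact subset of $B$. Then $\Phi$ is strictly convex on every line and superlinear. Hence $\nabla\Phi$ is a homeomorphism of $\R^d$ with inverse $\nabla\Phi^*$, and it maps $B$ onto $B$.

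This applies to $\psi$, which equals $\frac12|y|^2$ on $H$. Moreover $\nabla\psi$ is the identity on $H$ and on $\{|y|\geq2/5\}$. Thus $\rho$ is absolutely continuous on $B$ and smooth outside $H$, with density
\begin{equation}\label{e:rho}
\rho(\nabla\psi(y))=\frac1{|B|\det D^2\psi(y)}\geq\frac1{2^d|B|}.
\end{equation}
In particular $\rho(x)=1/|B|$ for $2/5<|x|<1$.

On the plate $P_k=D\times m_kI_0$, the map $\nabla\psi$ is affine, with linear part
$$
A_k={\rm diag}(1,\dots,1,\eta_k).
$$
It sends $P_k$ onto a layer $L_k=D\times J_k$, where $J_k$ is an interval, and
\begin{equation}\label{e:layer}
|J_k|=\tfrac12\eta_km_k,\qquad \rho|_{L_k}=c_0m_k\,u_{L_k},\qquad c_0=\frac{|D|}{2|B|}.
\end{equation}

By \eqref{e:hess} and \eqref{e:rho}, the density is at most $C/\eta_k$ on the image of the slab $\{m_k<y_d<2m_k\}$, and at most $C$ outside these images. For large $\tau$, it follows that $\rho(\{\rho>\tau\})\leq C\sum m_k$, the sum being over those $k$ with $\lambda_k\leq (C/\tau)^{1/(2d+2)}$. The sum is at most twice its first term, and $m_k=\omega(\lambda_k)^{1/3}$. This proves \eqref{e:tail}.

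\subsection{Instability at every bounded density.}
The next lemma allows the layer to be only approximately present in the source. This will be useful for Theorem \ref{t:generic}.

\begin{lemma}\label{l:layer}
There is $C_0=C_0(d)\geq1$ with the following property. Let $0<\eps\leq\min(\delta,1/2)$ and $m>0$. Let $L=D\times J$, where $J$ is an interval with $0<|J|\leq\eps^{2d+2}/C_0$. Let $\rho$ be any probability density on $B$ and let $\mu\in\PP(\overline B)$. Assume that
\begin{equation}\label{e:hyp}
\int(m\,u_L-\rho)_+\leq \frac m8,\qquad\text{and}\qquad \mu(F)\leq\frac m4\ \text{ whenever }|F|\leq C_0\delta.
\end{equation}
Then there is $\nu\in\PP(\overline B)$ with $W_\infty(\mu,\nu)\leq C_0\eps$ and $\|T_\mu-T_\nu\|_{L^2(\rho)}\geq\delta\sqrt m/4$.
\end{lemma}

\begin{proof}
Let $\Pi$ round each coordinate towards zero to a multiple of $\eps$, and let $S(y)=(1-\eps)(y+\frac\eps4y_de_1)$. Both maps send $\overline B$ into itself and move its points by at most $C\eps$. Set $\nu_1=\Pi_\#\mu$ and $\nu_2=S_\#\nu_1$. By the triangle inequality, it suffices to prove
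\begin{equation}\label{e:goal}
\rho(\{|T_{\nu_1}-T_{\nu_2}|>\delta\})\geq m/4.
\end{equation}

Each $\nu_i$ has at most $C\eps^{-d}$ atoms. There are constants $c^i_a$ such that, almost everywhere, $T_{\nu_i}(x)$ is the atom $a$ of $\nu_i$ that maximizes $a\cdot x-c_a^i$. We use this formula to define $T_{\nu_i}$ Lebesgue-a.e.\ on $\R^d$. Two distinct atoms $a,b$ tie on a hyperplane with normal $a-b$. Consider these hyperplanes for all pairs of atoms of $\nu_2$, and for those pairs of atoms of $\nu_1$ with $a'\neq b'$.

All the corresponding normals $n$ satisfy $|n_d|\leq2$ and $|n'|\geq\eps^2/8$. For $\nu_1$ this is obvious. For $\nu_2$, let $a\neq b$ in $\eps\Z^d\cap\overline B$. Then $|(Sa-Sb)'|$ is at least $(1-\eps)\eps/2$ if $a'\neq b'$, and at least $(1-\eps)\eps^2/4$ if $a'=b'$.

Call the segment $\{x'\}\times J$, $x'\in D$, \emph{good} if it meets none of these hyperplanes. Each hyperplane excludes only the points $x'$ of a slab of width at most $16|J|/\eps^2$. The proportion of segments that are not good is therefore at most $C|J|\eps^{-2d-2}$, which is at most $1/4$ if $C_0$ is large.

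On a good segment $T_{\nu_2}$ is constant, and $T_{\nu_1}$ stays in a single column $\{a'=j\}$. The comparison between two atoms of the same column depends only on $x_d$. Hence, on such a segment,
$$
T_{\nu_1}(x)=(j,Y_j(x_d)),
$$
where the step function $Y_j$ depends on the column but not on the segment. For each column choose a closed interval $I_j$ of length $2\delta$ that maximizes $|J\cap Y_j^{-1}(I_j)|$, and let $E=\bigcup_j\{j\}\times I_j$. On every good segment, the set where $|T_{\nu_1}-T_{\nu_2}|\leq\delta$ then has length at most that of the set where $T_{\nu_1}\in E$. Consequently
$$
u_L(\{|T_{\nu_1}-T_{\nu_2}|>\delta\})\geq\tfrac34-u_L(\{T_{\nu_1}\in E\}).
$$
Multiplying by $m$ and using the first assumption in \eqref{e:hyp} on each side, we get
$$
\rho(\{|T_{\nu_1}-T_{\nu_2}|>\delta\})\geq\tfrac m2-\nu_1(E).
$$
The set $\Pi^{-1}(E)\cap\overline B$ meets each vertical line in a set of length at most $2\delta+2\eps\leq4\delta$. Its volume is thus at most $C_0\delta$, so $\nu_1(E)\leq m/4$. This proves \eqref{e:goal}.
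\end{proof}

We now prove (a). Assume first that $\Y=\overline B$, and let $M$ bound the density of $\mu$. Given a small $\eps$, set $\eps'=\eps/C_0$ and let $k$ be the least integer with $\lambda_k\leq\eps'$. Then $k\to\infty$ as $\eps\to0$, and
$$
m_k^3=\tfrac18\omega(\lambda_{k-1})\geq\tfrac18\omega(\eps')\geq\tfrac18\eps'.
$$
Take $m=c_0m_k$ and $\delta=m/(4C_0M)$. For $\eps$ small we have $\eps'\leq\delta$ and, by \eqref{e:layer}, $|J_k|\leq(\eps')^{2d+2}/C_0$. Lemma \ref{l:layer}, applied with $\eps'$ and $L_k$, gives $\nu$ such that
$$
W_\infty(\mu,\nu)\leq\eps,\qquad \|T_\mu-T_\nu\|_{L^2(\rho)}\geq cM^{-1}m_k^{3/2}\geq c_\mu\,\omega(\eps)^{1/2}.
$$
Translating or dilating the targets translates or dilates the maps. So the same conclusion holds for any ball $\Y$, with a constant $c_\mu>0$ depending on $\mu$ and $\Y$. Since $c_\mu\omega(\eps)^{1/2}\geq\omega(\eps)$ for small $\eps$, part (a) follows.

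\subsection{The curve of targets.}
Fix $\xi\in C_c^\infty(\{|y'|<1/16\}\times I_0)$ such that
\begin{equation}\label{e:xi}
\partial_d\xi=1\quad\text{on }\{|y'|\leq1/32\}\times[11/8,13/8].
\end{equation}
Set
$$
\chi_k(y)=\eta_km_k^3\,\xi\Bigl(y',\frac{y_d}{m_k}\Bigr)\sin\frac{(1+y_1)^2}{\lambda_k},\qquad E_k=A_k^{-1/2}\,D^2\chi_k\,A_k^{-1/2}.
$$
A horizontal derivative of $\chi_k$ costs a factor $C/\lambda_k$, and a vertical one costs $C/m_k\leq C/\lambda_k$. The horizontal, mixed and vertical entries of $E_k$ are therefore bounded by $C\eta_km_k^3/\lambda_k^2$, $C\eta_k^{1/2}m_k^2/\lambda_k$ and $Cm_k$ respectively. As $\eta_k\leq\lambda_k^2$,
\begin{equation}\label{e:E}
|E_k|\leq Cm_k,\qquad|\nabla E_k|\leq Cm_k/\lambda_k.
\end{equation}
We take $k_0$ so large that the operator norm of $E_k$ is at most $1/2$. The $\chi_k$ have disjoint supports, and $\chi=\sum_{k\geq k_0}\chi_k$ converges in $C^2$.

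Fix $\theta\in C_c^\infty(B)$ with $\theta(y)=y_1$ for $|y|\leq1/2$. For $t\in[0,t_0]$, where $t_0\leq1/200$ will be decreased several times, let
$$
\psi_t(y)=\tfrac12|y|^2-t\theta(y)-\zeta(y-te_1)h(y_d)+\chi(y).
$$
Then
\begin{equation}\label{e:tworegions}
\psi_t(y)=\begin{cases}\psi(y-te_1)+\chi(y)-t^2/2&\text{if }|y|<1/2,\\ \frac12|y|^2-t\theta(y)&\text{if }|y|>2/5\text{ or }y\in H.\end{cases}
\end{equation}
The support of $\chi_k$ lies in $P_k+te_1$, where $D^2\psi_t=A_k^{1/2}({\rm Id}+E_k)A_k^{1/2}$. Hence, for $t_0$ small, the observation following \eqref{e:hess} applies to $\psi_t$. We define
$$
\mu_t=(\nabla\psi_t^*)_\#\rho,\qquad\text{so that}\qquad T_{\mu_t}=\nabla\psi_t^*=(\nabla\psi_t)^{-1}.
$$
Since $\nabla\psi_t$ is Lipschitz, $\mu_t(H)=\rho(\nabla\psi_t(H))=0$. So $\mu_t$ has density $f_t=\rho(\nabla\psi_t)\det D^2\psi_t$ on $B$. We compute it in three regions.

\emph{On $P_k+te_1$.} The map $G_k={\rm id}+A_k^{-1}\nabla\chi_k$ is a diffeomorphism of $\R^d$, because $A_kG_k$ is the gradient of a smooth uniformly convex function. It is the identity outside the support of $\chi_k$, so it maps $P_k+te_1$ onto itself. As $\nabla\psi$ is affine on $P_k$,
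\begin{equation}\label{e:slide}
\nabla\psi_t(y)=\nabla\psi(G_k(y)-te_1)\in L_k\qquad\text{for }y\in P_k+te_1.
\end{equation}
On $L_k$ we have $\rho=1/(|B|\eta_k)$. Therefore $|B|f_t=\det({\rm Id}+E_k)$, which does not depend on $t$.

\emph{On the rest of $\{|y|<1/2\}$.} By \eqref{e:tworegions} and \eqref{e:rho}, $|B|f_t=1$ almost everywhere.

\emph{On $\{1/2\leq|y|<1\}$.} For $t_0$ small we have $|\nabla\psi_t(y)|>2/5$, so $|B|f_t=\det({\rm Id}-tD^2\theta)$.

\smallskip
Set $\Delta_t=\det({\rm Id}-tD^2\theta)$, $q_k=\det({\rm Id}+E_k)-1$ and $q=\sum_{k\geq k_0} q_k$. Since $\Delta_t=1$ on the support of $q$, we have shown that
\begin{equation}\label{e:ft}
|B|f_t=\Delta_t+q=\Delta_t(1+q).
\end{equation}
By \eqref{e:E}, $\frac12\leq|B|f_t\leq2$ for $k_0$ large and $t_0$ small. The function $\omega^{1/3}$ is concave and equals $m_k$ at $\lambda_k$. For $|y-z|=r\leq1$, \eqref{e:E} therefore gives
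$$
|q_k(y)-q_k(z)|\leq Cm_k\min(1,r/\lambda_k)\leq C\omega(r)^{1/3}.
$$
At most two indices $k$ contribute to $q(y)-q(z)$. This completes the proof of (c).

By \eqref{e:ft}, $f_t-f_s=(\Delta_t-\Delta_s)/|B|$ and $f_t/f_s=\Delta_t/\Delta_s$. The $C^n$ bounds in \eqref{e:close} follow, because $\Delta_t(y)$ is smooth in $(t,y)$ and bounded below. The cofactor matrix of a Hessian is divergence free, so
$$
\partial_tf_t+{\rm div}(f_tv_t)=0,\qquad v_t=\frac{{\rm cof}({\rm Id}-tD^2\theta)\nabla\theta}{|B|f_t}.
$$
The field $v_t$ is bounded and compactly supported in $B$. A narrowly continuous solution of the continuity equation satisfies $W_p(\mu_s,\mu_t)\leq\int_s^t\|v_r\|_{L^p(\mu_r)}\dd r$ for $s<t$ and $1<p<\infty$, see \cite[Theorem 8.3.1]{ags}. Letting $p\to\infty$ completes the proof of \eqref{e:close}.

\subsection{End of the proof of Theorem \ref{t:main}.}
It remains to prove \eqref{e:far}. Let $s\neq t$. By \eqref{e:slide}, $T_{\mu_t}(\nabla\psi(w))=G_k^{-1}(w+te_1)$ for $w\in P_k$. Hence, for every $k\geq k_0$,
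\begin{equation}\label{e:lower}
\|T_{\mu_t}-T_{\mu_s}\|^2_{L^2(\rho)}\geq\frac1{|B|}\int_{Q_k}|G_k^{-1}(w+te_1)-G_k^{-1}(w+se_1)|^2\dd w,
\end{equation}
where $Q_k=[-\ell,\ell]^{d-1}\times m_k[23/16,25/16]\subset P_k$ and $\ell=1/(100\sqrt d)$.

Let $w\in Q_k$ and $y=G_k^{-1}(w+te_1)$. From $w+te_1-y=A_k^{-1}\nabla\chi_k(y)$ we get
$$
|y'-(w+te_1)'|\leq Cm_k^3\lambda_k,\qquad|y_d-w_d|\leq Cm_k^2.
$$
For $k_0$ large, $(y',y_d/m_k)$ thus belongs to the set in \eqref{e:xi}. With $\beta_t(r)=(1+r+t)^2/\lambda_k$, we deduce
\begin{equation}\label{e:yd}
y_d=w_d-m_k^2\sin\frac{(1+y_1)^2}{\lambda_k}=w_d-m_k^2\sin\beta_t(w_1)+O(m_k^5).
\end{equation}
Now
$$
(\sin\beta_t-\sin\beta_s)^2=1-\tfrac12\cos2\beta_t-\tfrac12\cos2\beta_s+\cos(\beta_t+\beta_s)-\cos(\beta_t-\beta_s).
$$
On $[-\ell,\ell]$, each of the four phases has a monotone derivative of absolute value at least $2|t-s|/\lambda_k$. Integrating by parts, each cosine has integral $O(\lambda_k/|t-s|)$. So there is $c_1\in(0,1)$ such that
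$$
\int_{-\ell}^\ell(\sin\beta_t-\sin\beta_s)^2\dd r\geq \ell\qquad\text{whenever }\lambda_k\leq c_1|t-s|.
$$
For such $k$, and $k_0$ large, \eqref{e:lower} and \eqref{e:yd} give $\|T_{\mu_t}-T_{\mu_s}\|_{L^2(\rho)}^2\geq cm_k^5$.

Choose the least $k$ with $\lambda_k\leq c_1|t-s|$. If $t_0<\lambda_{k_0}$, then $k>k_0$ and $m_k^3=\omega(\lambda_{k-1})/8\geq c_1\omega(|t-s|)/8$. Therefore
$$
\|T_{\mu_t}-T_{\mu_s}\|_{L^2(\rho)}\geq c\,\omega(|t-s|)^{5/6}.
$$
After a last decrease of $t_0$, this implies \eqref{e:far}. \qed

\subsection{Optimality of the integrability.}
The following upper bound is a routine truncation in the duality gap method of M\'erigot \cite{merigot}, see also \cite{ford,wang}. We include it only for comparison with \eqref{e:tail}.

\begin{proposition}\label{p:upper}
For any probability density $\rho$ on $B$, any $\mu,\nu\in\PP(\overline B)$ and any $\tau\geq1$,
$$
\|T_\mu-T_\nu\|_{L^2(\rho)}^2\leq4\rho(\{\rho>\tau\})+C\bigl(\tau W_1(\mu,\nu)\bigr)^{1/2}.
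$$
\end{proposition}

\begin{proof}
Write $T_\mu=\nabla\phi_\mu$ with $\phi_\mu$ convex and $1$-Lipschitz on $\R^d$. The function $\phi_\mu^\circ(y)=\sup_{|x|\leq2}(x\cdot y-\phi_\mu(x))$ is $2$-Lipschitz. On $B$, let
$$
g(x)=\phi_\mu(x)+\phi_\mu^\circ(T_\nu(x))-x\cdot T_\nu(x)\geq0,
$$
and define $\tilde g\geq0$ by exchanging $\mu$ and $\nu$. Then
$$
\int(g+\tilde g)\dd\rho=\int(\phi_\mu^\circ-\phi_\nu^\circ)\dd(\nu-\mu)\leq4W_1(\mu,\nu).
$$
For $0<r\leq1$ and $e=\pm e_i$ we have $\phi_\mu(x+re)\geq\phi_\mu(x)+re\cdot T_\nu(x)-g(x)$. By convexity, almost everywhere,
$$
e\cdot(T_\nu-T_\mu)(x)\leq\bigl[\partial_e\phi_\mu(x+re)-\partial_e\phi_\mu(x)\bigr]+g(x)/r.
$$
Along lines of direction $e$, the function $\partial_e\phi_\mu$ is nondecreasing and bounded by $1$. So the bracket is nonnegative, and its Lebesgue integral over $B$ is at most $Cr$. Summing over $e$ gives
$$
\int_{\{\rho\leq\tau\}}|T_\mu-T_\nu|\dd\rho\leq C\bigl(\tau r+W_1(\mu,\nu)/r\bigr).
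$$
Take $r^2=W_1(\mu,\nu)/(2\tau)$ and use $|T_\mu-T_\nu|\leq2$.
\end{proof}

\begin{remark}\label{r:optimal}
Suppose that $\omega(r)/r^\alpha\to\infty$ as $r\to0$ for every $\alpha>0$, and that a source on $B$ satisfies (a) or (b). Applying Proposition \ref{p:upper} with $\eps=\tau^{-2}$, or with $|t-s|=\tau^{-2}$, gives $\rho(\{\rho>\tau\})\geq\frac18\omega(\tau^{-2})^2$ for large $\tau$. So only the exponents in \eqref{e:tail} can be improved.
\end{remark}

\begin{remark}
The source of \cite[Theorem 1.1]{letrouit} satisfies $\rho(\{\rho>\tau\})\leq C/\log\tau$. With $\tau=W_1(\mu,\nu)^{-1/2}$, Proposition \ref{p:upper} gives $\|T_\mu-T_\nu\|_{L^2(\rho)}\leq C|\log W_1(\mu,\nu)|^{-1/2}$ when $W_1(\mu,\nu)\leq 1/2$. The instability of that source is therefore exactly logarithmic.
\end{remark}

\section{Proofs of Corollary \ref{c:stat} and Theorem \ref{t:generic}}

\subsection{Proof of Corollary \ref{c:stat}.}
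We use Le Cam's two-point method. Take $s,t\in I$ with $|t-s|=c_2n^{-1/2}$, where $c_2\in(0,1)$. The relative entropy of $\mu_t^{\otimes n}$ with respect to $\mu_s^{\otimes n}$ is at most $n\int(f_t/f_s-1)^2\dd\mu_s$, which is at most $Cc_2^2$ by \eqref{e:close}. For $c_2$ small, Pinsker's inequality shows that $\min(\mu_s^{\otimes n},\mu_t^{\otimes n})$ has mass at least $1/2$. Integrating the triangle inequality against this measure and using \eqref{e:far}, we get
$$
\mathbb E_{\mu_s}\|\widehat T_n-T_{\mu_s}\|_{L^2(\rho)}+\mathbb E_{\mu_t}\|\widehat T_n-T_{\mu_t}\|_{L^2(\rho)}\geq\tfrac12\omega(|t-s|)\geq\tfrac{c_2}2\,\omega(n^{-1/2}),
$$
which proves the corollary. \qed

\subsection{Proof of Theorem \ref{t:generic}.}
For $k\geq2$ let $\delta_k=e^{-k^2}$. Choose $0<\eps_k\leq\delta_k/C_0$ with $\omega(C_0\eps_k)\leq\delta_k/k$, and let $\Lambda_k=D\times(0,\eps_k^{2d+2}/C_0)\subset B$. The set
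$$
\mathcal O_k=\Bigl\{\rho\ \Big|\ \int(k^{-1}u_{\Lambda_k}-\rho)_+<\frac1{8k}\Bigr\}
$$
is open, and it contains $(1-k^{-1})\rho+k^{-1}u_{\Lambda_k}$ for every probability density $\rho$. By Baire's theorem, $\mathcal G=\bigcap_n\bigcup_{k\geq n}\mathcal O_k$ is a dense $G_\delta$ set.

Let $\rho\in\mathcal G$ and let $\mu=f\dd y\in\PP(\Y)$ have finite entropy. By translation, dilation and concavity of $\omega$, we may assume $\Y=\overline B$. If $|F|\leq C_0\delta_k$, then
$$
\mu(F)\leq C_0\delta_k^{1/2}+\mu(\{f>\delta_k^{-1/2}\})\leq C_0\delta_k^{1/2}+\frac2{k^2}\int f\log_+f,
$$
and this is at most $1/(4k)$ for large $k$. Lemma \ref{l:layer}, with $m=1/k$, therefore applies for infinitely many $k$. It gives $\nu_k$ with $W_\infty(\mu,\nu_k)\leq C_0\eps_k$ and
$$
\|T_\mu-T_{\nu_k}\|_{L^2(\rho)}\geq\frac{\delta_k}{4\sqrt k}\geq\frac{\sqrt k}4\,\omega(W_\infty(\mu,\nu_k)).
$$
Letting $k\to\infty$ concludes the proof. \qed

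\section{Proof of Theorem \ref{t:onepoint}}

\subsection{Idea of the construction.}
We send the cones $K$ and $K'$ onto two perpendicular segments. Points far from the apex go near the corner where the segments almost meet, and points close to the apex go to the far ends. We then move a mass $m$ from one segment to the other near the corner, which costs very little in $W_1$. The transport map does not absorb this change locally. Each scale of the source passes it on to the next smaller one, until a mass $m$ jumps between the two far ends.

\subsection{The construction.}
Write $\rho=\rho_0+\rho_1$, where $\rho_0$ is the constant part of the density and $\rho_1$ is carried by $K\cup K'$. Let $Q=\rho_1(K)$ and $F(r)=\rho_1(K\cap\{x_2\leq r\})$. The function $F$ is continuous, vanishes for $r\leq0$, and is strictly increasing for small $r>0$. The set $K\cap\{r<x_2\leq2r\}$ has volume $cr^d$, and $|x|$ is comparable to $r$ on it. Hence, for small $a>0$,
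\begin{equation}\label{e:F}
F(2r)-F(r)\geq m:=c_3|\log a|^{-2}\qquad\text{for }a/2\leq r\leq\sqrt a,
\end{equation}
with $c_3>0$ independent of $a$. Define
$$
g(r)=\begin{cases}1&\text{if }r\leq a,\\ (a/r)^{1/2}&\text{if }a\leq r\leq\sqrt a,\\ a^{1/4}&\text{if }r\geq\sqrt a.\end{cases}
$$
We can write $g=P\circ F$, where $P$ is nonincreasing on $\R$, equal to $1$ on $(-\infty,F(a)]$ and to $a^{1/4}$ on $[F(\sqrt a),\infty)$. Let $g_\pm(r)=P(F(r)\pm m)$.

By \eqref{e:F}, $g_\pm=1$ on $(-\infty,a/2]$, $g_\pm=a^{1/4}$ on $[2\sqrt a,\infty)$, and
$$
g(2r)\leq g_+(r)\leq g(r)\leq g_-(r)\leq g(r/2)\qquad\text{for }r>0.
$$
Let $G$ and $G_\pm$ be the primitives of $g$ and $g_\pm$ vanishing at $0$. They are concave and increasing. Since $\sqrt r\,g(r)$ is nondecreasing, we have for $r>0$
\begin{equation}\label{e:G}
G(r)/\sqrt2\leq G_+(r)\leq G(r)\leq G_-(r)\leq\sqrt2\,G(r),\qquad G(100r)\geq10\,G(r).
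\end{equation}
For $b\in(0,a/4]$, to be chosen below, consider the convex $1$-Lipschitz functions
$$
\phi(x)=-\min\bigl(G(x_1),G(x_2)\bigr),\qquad\tilde\phi(x)=-\min\bigl(G_-(x_1),G_+(x_2)-b\bigr).
$$
We set $\mu=(\nabla\phi)_\#\rho$ and $\nu=(\nabla\tilde\phi)_\#\rho$, so that $T_\mu=\nabla\phi$ and $T_\nu=\nabla\tilde\phi$.

\subsection{End of the proof of Theorem \ref{t:onepoint}.}
On $K$ both minima are attained by the second term, so $T_\mu=-g(x_2)e_2$ and $T_\nu=-g_+(x_2)e_2$. On $K'$ we have $T_\mu=-g(x_1)e_1$, and \eqref{e:G} gives $G_+(x_2)-G_-(x_1)\geq G(x_2)/2$. On $K'$, the second term in $\tilde\phi$ can therefore be the smaller one only where $x_2<a/2$, and there $G_\pm$ are the identity. It follows that, almost everywhere,
$$
T_\nu=-e_2\ \text{ on }X_b=K'\cap\{x_2-x_1<b\},\qquad T_\nu=-g_-(x_1)e_1\ \text{ on }K'\setminus X_b.
$$
The mass $\rho_1(X_b)$ is continuous in $b$ and tends to $0$ with $b$. For $b=a/4$ it is at least $c/|\log a|$, which exceeds $m$. We choose $b$ such that $\rho_1(X_b)=m$. Since $T_\mu=-e_1$ on $X_b$,
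\begin{equation}\label{e:jump}
\|T_\mu-T_\nu\|_{L^2(\rho)}^2\geq2m=2c_3|\log a|^{-2}.
\end{equation}

We now compare the targets. For an interval $I$, let $\gamma_i(I)$ be the image of Lebesgue measure on $I$ under $s\mapsto-P(s)e_i$. The map $x\mapsto F(x_2)$ sends $\rho_1|_K$ to Lebesgue measure on $[0,Q]$, and so does $x\mapsto F(x_1)$ for $\rho_1|_{K'}$. Using $P=1$ on $[-m,m]$, we find
\begin{align*}
(T_\mu)_\#\rho_1&=\gamma_1([0,Q])+\gamma_2([0,Q]),\\
(T_\nu)_\#\rho_1&=\gamma_1([-m,Q-m])-m\delta_{-e_1}+\gamma_2([m,Q+m])+m\delta_{-e_2}\\
&=\gamma_1([0,Q-m])+\gamma_2([0,Q+m]).
\end{align*}
As $Q-m\geq F(\sqrt a)$, these two measures differ only by a mass $m$ moved from $-a^{1/4}e_1$ to $-a^{1/4}e_2$.

To treat $\rho_0$, discard the strips $\{|x_1|\leq2\sqrt a\}$, $\{|x_2|\leq2\sqrt a\}$ and $\{|x_1-x_2|\leq b\}$, whose $\rho_0$-mass is $O(\sqrt a)$. At a remaining point with $x_1,x_2>0$, both maps have norm $a^{1/4}$. At every other remaining point they coincide. Altogether $W_1(\mu,\nu)\leq Ca^{1/4}$.

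Taking $a=(\eps/C)^4$ in \eqref{e:jump} proves the first assertion of the theorem. The second follows from $W_p^p\leq2^{p-1}W_1$ on $\PP(\overline B)$, after a translation and dilation of the targets. \qed

\end{document}
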